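\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Sampling Patterns for Low Tensor-Train Rank Completion: A Counterexample to the Deterministic Characterization and a Short Proof of the Probabilistic Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the conditions given by Ashraphijuo and Wang for finite and unique completability of a generic tensor of known tensor-train (TT) rank. Their deterministic characterization cannot be proved as stated, because it is false: its counting condition fails to be sufficient already for a $2\times2\times2$ tensor of TT rank $(1,1)$, and no change of the inequality repairs it. We give a short proof that the condition is necessary. We then prove both of their sample-complexity theorems, which had been deduced from the false direction, at full strength and by a single elementary argument. Every translate of an interpolation cross determines the column space of an unfolding. Averaging over translates shows that one new sample per column halves the expected transcendence degree of the tensor over its observed entries, and likewise the expected logarithm of its algebraic degree. This gives unique completability with fewer samples than were previously required for finite completability.
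\end{abstract}

\section{Introduction}

Guarantees for low-rank completion usually concern a particular algorithm and assume that the data are incoherent \cite{candes}. A more basic question is whether the locations of the samples determine a generic low-rank array at all, either uniquely or up to finitely many choices. For matrices, this question was studied through rigidity theory and algebraic matroids in \cite{singer,ktt}, and through a counting condition in \cite{pbn}. Tsakiris \cite{tsakiris} later pointed out flaws in the algebraic analysis of \cite{pbn} and proved related sufficient conditions.

Ashraphijuo and Wang \cite{aw} carried the counting approach over to the tensor-train (TT) rank. We reconsider their three problems, using the numbering of the March 2017 arXiv version of \cite{aw}.

{\bf Problem (i):} Which sampling patterns leave only finitely many completions?

Theorem 1 of \cite{aw}, the central statement of that paper, asserts that a counting condition is necessary and sufficient. We do not prove this equivalence, since it is false. Our Theorem \ref{thm:det} proves necessity and refutes sufficiency for every order $d\ge3$ and every constant rank.

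{\bf Problem (ii):} Which sampling patterns leave a single completion?

The same counterexample refutes the sufficient condition in Theorem 4 of \cite{aw}. Our Lemma \ref{lem:cross} supplies a different and valid one.

{\bf Problem (iii):} How many random samples are enough?

Theorems 3 and 5 of \cite{aw} give bounds for finite and for unique completability. Their derivation passes through sixteen lemmas and the two false theorems. Both statements are nevertheless true. Our Theorem \ref{thm:main} implies both, with weaker hypotheses and a smaller bound. Its proof uses only linear algebra, basic properties of field extensions and Markov's inequality. It needs no constraint tensor, no Hall-type condition and no result from \cite{aw}.

We know of no other proof of these two theorems. The closest results are those of Kir\'aly and Theran \cite{kt}, who obtain finiteness on a general variety from its coherence by matrix concentration, and of Hamaguchi and Tanigawa \cite{ht}, who obtain an asymptotically sharp bound for uniqueness at fixed CP rank from rigidity theory and the identifiability of secant varieties. Our proof borrows two ideas. The first is TT-cross interpolation, due to Oseledets and Tyrtyshnikov \cite{cross}; see also \cite{sav}. The second is that a random element removes a fixed fraction of the rank deficiency of a matroid or polymatroid whose bases are evenly spread, as in Karger \cite{karger} and C\u{a}linescu, Chekuri and Vondr\'ak \cite{ccv}. We obtain the even spread from translation symmetry. We also apply the argument to the logarithm of a field degree, so that uniqueness has the same proof as finiteness.

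Section \ref{sec:back} fixes the notation and gives a small example. Section \ref{sec:det} deals with the counting condition, and Section \ref{sec:prob} proves the sampling bounds. Section \ref{sec:num} compares the bounds numerically, and Section \ref{sec:con} summarizes the results.

\section{Background}\label{sec:back}

\subsection{Preliminaries and Notations}

Write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. Logarithms are natural unless a base is shown, and $0<\epsilon<1$. Let $d\ge2$, and let $X=[n_1]\times\dots\times[n_d]$ be the set of positions of a $d$-way tensor. We add positions coordinatewise, modulo $n_i$ in the $i$-th coordinate.

For $1\le k\le d$, the $k$-th unfolding of a tensor is the matrix with rows indexed by $(x_1,\dots,x_k)$ and columns indexed by $(x_{k+1},\dots,x_d)$. It has $N_k=n_1\cdots n_k$ rows and $\bar N_k=n_{k+1}\cdots n_d$ columns, where $\bar N_d=1$. The TT rank $(r_1,\dots,r_{d-1})$ lists the ranks of the first $d-1$ unfoldings. We fix a TT rank attained by some nonzero real tensor, and set $r_0=r_d=1$.

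For $i\in[d]$ and $a\in[n_i]$, let $G_i(a)$ be an $r_{i-1}\times r_i$ matrix of indeterminates. Let $\theta$ be the list of all these indeterminates, and put
\begin{equation}\label{eq:tt}
u(x)=G_1(x_1)G_2(x_2)\cdots G_d(x_d),\qquad
P_k=\sum_{i=1}^k r_{i-1}n_ir_i,\qquad P=P_d.
\end{equation}
Thus each $u(x)$ is a polynomial of degree $d$ in $P$ variables. The $k$-th unfolding of $u$ factors as $L_kR_k$, where $L_k$ is the $N_k\times r_k$ matrix with rows $G_1(x_1)\cdots G_k(x_k)$. We use three facts.

\begin{itemize}
\item {\bf Fact 1} \cite{oseledets,hrs}: Every real tensor of the given TT rank is a value of $u$. These tensors form a manifold of dimension $D=P-\sum_{i=1}^{d-1}r_i^2$, and the real values of $\theta$ that give this rank are mapped onto it by a submersion. In particular, the $k$-th unfolding of $u$ has rank exactly $r_k$ over $\R(\theta)$.

\item {\bf Fact 2} (Jacobian criterion, see \cite{er}): The transcendence degree over $\R$ of the field generated by finitely many real polynomials equals the generic rank of their Jacobian matrix.

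\item {\bf Fact 3}: Any $r_k$ rows of $L_k$ with distinct $k$-th coordinates $a_1,\dots,a_{r_k}$ are linearly independent over $\R(\theta)$. Indeed, specialize every $G_i(a)$ with $i<k$ to the matrix unit $E_{11}$, and $G_k(a_s)$ to $E_{1s}$. The chosen rows then form the identity matrix.
\end{itemize}

The phrase ``almost every $\U$'' refers to Lebesgue measure on the values of $\theta$ or, equivalently by Fact 1, to the volume measure on the manifold. For $S\subseteq X$, define the fields
\[
F_S=\R\big(u(x):x\in S\big),\qquad K=F_X\subseteq\R(\theta).
\]

\subsection{Problem Statement and a Motivating Example}\label{sec:example}

A sampling pattern is a set $\Omega\subseteq X$. A completion of $\U$ is a tensor of the given TT rank that agrees with $\U$ on $\Omega$. We call $\Omega$ \emph{finitely completable} if almost every $\U$ has finitely many completions, and \emph{uniquely completable} if almost every $\U$ has exactly one.

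Consider a $2\times2\times2$ tensor $\U(x,y,z)=a_xb_yc_z$ of TT rank $(1,1)$ with nonzero entries, and the patterns
\begin{align*}
\Omega_1&=\{(1,1,1),(2,2,1),(1,1,2),(2,2,2)\},\\
\Omega_2&=\{(1,1,1),(2,2,1),(1,2,2),(2,1,2)\}.
\end{align*}
Replacing $(a_2,b_2)$ by $(sa_2,b_2/s)$ preserves the entries in $\Omega_1$ and multiplies $\U(2,1,1)$ by $s$. Hence $\Omega_1$ leaves infinitely many completions.

For $\Omega_2$, normalize $a_1=b_1=1$. The samples give $c_1$, $a_2b_2$ and $a_2/b_2$. They therefore give $a_2$ up to sign, and $a_2$ determines $b_2$ and $c_2$. Hence $\Omega_2$ leaves two completions. We will see that the quantities counted in \cite{aw} are identical for the two patterns.

\section{Deterministic Conditions for Finite Completability}\label{sec:det}

\subsection{Algebraic Independence}

The following translation into field theory is standard; compare \cite{singer,ktt}. Part (a) is the only result of this section that Section \ref{sec:prob} needs.

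\begin{lemma}\label{lem:field}
(a) If $F_\Omega=K$, then $\Omega$ is uniquely completable.

(b) $\Omega$ is finitely completable if and only if $K$ is algebraic over $F_\Omega$.
\end{lemma}

\begin{proof}
Suppose that $K$ is algebraic over $F_\Omega$. After clearing denominators, each $u(x)$ satisfies a polynomial equation whose coefficients are polynomials in the observed entries, with a leading coefficient that is nonzero in $\R[\theta]$. If $F_\Omega=K$, this equation can be taken to be linear. It is an identity in $\theta$, so every completion satisfies it. For almost every $\U$, none of the leading coefficients vanishes. Each entry of a completion then has finitely many possible values, and only one in the linear case.

Conversely, suppose that some $u(x)$ is transcendental over $F_\Omega$. By Facts 1 and 2, almost every $\theta$ has a neighborhood on which the TT rank is the given one, the Jacobian of the observed entries has constant rank, and the gradient of $u(x)$ lies outside the row space of that Jacobian. By the constant rank theorem, there is a curve through $\theta$ along which the observed entries are constant and $u(x)$ is not. This gives infinitely many completions.
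\end{proof}

\subsection{Constraint Tensor}

We restate the condition of \cite{aw} in terms of sets. A \emph{slice} is a column of the $(d-1)$-th unfolding, so the $j$-th slice of $u$ is $L_{d-1}G_d(j)$. In each slice, \cite{aw} uses $r_{d-1}$ observed positions to solve for $G_d(j)$. Accordingly, a choice of \emph{pivots} consists of $r_{d-1}$ positions of $\Omega$ in each slice whose rows of $L_{d-1}$ are linearly independent.

For a set $T$ of non-pivot positions of $\Omega$, let $\bar T$ consist of $T$ and the pivots of all slices that $T$ meets. Let $m_i(T)$ be the number of distinct $i$-th coordinates in $\bar T$. The sets $T$ correspond to the subtensors of the constraint tensor of \cite{aw}, and $m_i$ has the same value as there. Put $M=D-r_{d-1}n_d=\sum_{i=1}^{d-1}(r_{i-1}n_ir_i-r_i^2)$.

\begin{definition}
The \emph{counting condition} holds if $\Omega$ contains a set $S$ of $M$ non-pivot positions such that
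\begin{equation}\label{eq:count}
|T|\le\sum_{i=1}^{d-1}\big(r_{i-1}r_im_i(T)-r_i^2\big)^+\qquad\text{for all }T\subseteq S.
\end{equation}
\end{definition}

Theorem 1 of \cite{aw} asserts that this condition is equivalent to finite completability. Only one implication is true.

\begin{theorem}\label{thm:det}
(a) If $\Omega$ is finitely completable, then pivots exist, and the counting condition holds for every choice of pivots.

(b) Let $d\ge3$, let the TT rank be $(r,\dots,r)$, let $n_1=\dots=n_{d-1}=n>r$, and let $n_d\ge r+(d-2)r^3$. The pattern $\Omega=\{(a,\dots,a,j):a\in[n],\ j\in[n_d]\}$ satisfies the counting condition, but almost every $\U$ has infinitely many completions.
\end{theorem}

\begin{proof}
(a) If the observed rows of $L_{d-1}$ in slice $j$ had rank less than $r_{d-1}$, we could move $G_d(j)$ along their kernel. Since $L_{d-1}$ has full column rank, this would give infinitely many completions for almost every $\U$. So pivots exist.

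The pivot entries are algebraically independent. Indeed, over the field generated by $G_1,\dots,G_{d-1}$, they arise from the entries of $G_d$ by an invertible linear map. By Facts 1 and 2 and Lemma \ref{lem:field}(b), $F_\Omega$ has transcendence degree $D$. The pivot entries therefore extend to a transcendence basis by the entries on some set $S\subseteq\Omega$ of size $M$. If a nonempty $T\subseteq S$ meets $c$ slices, then
\begin{equation}\label{eq:indep}
\trdeg(F_{\bar T}/\R)=|T|+cr_{d-1}.
\end{equation}

Every $p\times q$ matrix $A$ over a field can be written as $A'C$, where $C$ is $q\times q$ and $A'$ has at most $q(p-q)^+$ entries outside $\{0,1\}$. If $p\le q$, take $A'=[\,I\ \ 0\,]$. If $p>q$, take for $A'$ the reduced echelon basis of a $q$-dimensional space containing the columns of $A$.

For $i=1,\dots,d-1$ in turn, stack the matrices $G_i(a)$ that occur in $\bar T$ into a matrix $A$, so that $p=r_{i-1}m_i(T)$ and $q=r_i$. Replace $A$ by $A'$, and replace each $G_{i+1}(a)$ by $CG_{i+1}(a)$. This does not change the products \eqref{eq:tt} on $\bar T$. At the end, these products are polynomials in at most
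\[
\sum_{i=1}^{d-1}r_i\big(r_{i-1}m_i(T)-r_i\big)^++cr_{d-1}
\]
elements of $\R(\theta)$. Comparison with \eqref{eq:indep} gives \eqref{eq:count}.

(b) By Fact 3, the positions with $a\le r$ can serve as pivots. Put $\alpha=r+(d-2)r^2$ and $\beta=(d-2)r^2(r-1)$. Then $M=\alpha(n-r)+\beta$ and $n_d\ge\alpha+\beta$. Let $S$ contain $\alpha$ positions for each value $a>r$, and $\beta$ further positions with $a=n$. If $T\subseteq S$ involves $t\ge1$ values of $a$, then $m_i(T)=r+t$ for all $i<d$. The right side of \eqref{eq:count} is then $\alpha t+\beta$, which is at least $|T|$.

On the other hand, multiply $G_1(1)$ by $s\ne0$ and $G_2(1)$ by $1/s$. This preserves the TT rank and all observed entries, and it multiplies the entry at $(1,2,1,\dots,1)$ by $s$.
\end{proof}

\begin{remark}
For both patterns in Section \ref{sec:example}, there are $M=2$ non-pivot positions, and $m_1(T)=m_2(T)=2$ for every nonempty $T$. Only $\Omega_2$ is finitely completable. Hence no condition on the sizes, the ranks and the numbers $|T|$ and $m_i(T)$ characterizes finite completability.
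\end{remark}

\begin{remark}
The argument in \cite{aw} breaks at its Lemma 6, which claims that $t$ minimally dependent constraints involve exactly $t-1$ variables. For $\Omega_1$ with $a_1=b_1=1$, both constraints prescribe $a_2b_2$. They are minimally dependent and involve two variables.

Theorem 4 of \cite{aw} fails for the pattern in (b) with $d=3$, $r=1$, $n=2$ and $n_3=4$. In this case it asks for the counting condition and two further non-pivot positions $y_1,y_2$ with $m_i(\{y_i\})\ge1$. These hypotheses hold, and there are infinitely many completions.
\end{remark}

\section{Probabilistic Conditions for Finite and Unique Completability}\label{sec:prob}

Fix $k\in[d]$. In this section, a \emph{column} is a column of the $k$-th unfolding. We first find a small set of positions all of whose translates complete a pattern. We then average over these translates, and finally choose the constants.

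\subsection{Translates of a Cross}

\begin{definition}
A set $S\subseteq X$ is \emph{anchored} if, in every column, it contains $r_k$ positions with distinct $k$-th coordinates.
\end{definition}

\begin{lemma}\label{lem:cross}
There is a set $B\subseteq X$ with $|B|\le P_k$ such that $F_{S\cup(B+z)}=K$ for every anchored $S$ and every $z\in X$.
\end{lemma}

\begin{proof}
For $1\le i\le k$, choose a set $I_i$ of $r_i$ rows and a set $J_i$ of $r_i$ columns of the $i$-th unfolding such that the submatrix $u(I_i,J_i)$ is invertible. Let $I_0$ consist of the empty tuple, and put
\[
B=\bigcup_{i=1}^k I_{i-1}\times[n_i]\times J_i .
\]
Let $V_i$ be the matrix formed by the columns $J_i$ of the $i$-th unfolding. Its columns are a basis of the column space of that unfolding. Hence, for $i<k$, for each row index $v$ of $V_i$, and for $a\in[n_{i+1}]$ and $w\in J_{i+1}$,
\[
u(v,a,w)=V_i(v,:)\,V_i(I_i,:)^{-1}\,u(I_i,a,w).
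\]
The left side is an arbitrary entry of $V_{i+1}$. The last factor consists of entries on $B$, and so does $V_1$. By induction, all entries of $V_k$ lie in $F_B$.

Now let $f$ be any column of the $k$-th unfolding of $u$, and let $Y$ index $r_k$ positions of $S$ in it with distinct $k$-th coordinates. We have $V_k=L_kR_k(:,J_k)$, and the square matrix $R_k(:,J_k)$ is invertible because $V_k$ has rank $r_k$. So $V_k(Y,:)$ is invertible by Fact 3, and $f=V_k\,V_k(Y,:)^{-1}f(Y)$. This proves $F_{S\cup B}=K$.

Finally, the renaming $G_i(a)\mapsto G_i(a+z_i)$ is an automorphism of $\R(\theta)$ that sends $u(x)$ to $u(x+z)$. The set $S-z$ is anchored, so $F_{(S-z)\cup B}=K$. Applying the automorphism gives the claim.
\end{proof}

\subsection{Averaging Approach}

We measure how far $F_S$ is from $K$ by two quantities:
\[
\delta_1(S)=\trdeg(K/F_S),\qquad \delta_2(S)=\log_2[K:F_S].
\]
The second is used only when $\delta_1(S)=0$. Each is either $0$ or at least $1$. The next lemma bounds them by the classical monomial count for a B\'ezout-type inequality.

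\begin{lemma}\label{lem:degree}
Put $Q=P\log_2d$. Then $\delta_1(S)\le Q$. If $\delta_1(S)=0$, then also $\delta_2(S)\le Q$.
\end{lemma}

\begin{proof}
Clearly $\delta_1(S)\le P\le Q$. Suppose that $\delta_1(S)=0$. Choose a transcendence basis of $K$ among the entries on $S$, and extend it by some of the variables $\theta$ to a transcendence basis $f_1,\dots,f_P$ of $\R(\theta)$. Each $f_i$ is a polynomial of degree at most $d$.

Let $g_1,\dots,g_s\in K$ be linearly independent over $F_S$. The added variables are algebraically independent over $K$, so the $g_j$ are also linearly independent over $\R(f_1,\dots,f_P)$. After multiplication by a common denominator, they become polynomials in $\theta$, of degree at most $c$, say. Their products with the monomials of degree at most $t$ in $f_1,\dots,f_P$ are linearly independent over $\R$ and have degree at most $dt+c$. Hence
\[
s\binom{t+P}{P}\le\binom{dt+c+P}{P}.
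\]
Letting $t\to\infty$ gives $s\le d^P$.
\end{proof}

A \emph{round} draws one uniformly random position from each column and adds these positions to the pattern. All draws are independent, and repetitions are allowed. The following lemma is the main step.

\begin{lemma}\label{lem:round}
Let $\Omega$ be obtained from an anchored set by $2h$ rounds. Then
\[
\Pr(F_\Omega\ne K)\le 2Q\,\big(1+\bar N_k/P_k\big)^{-h}.
\]
\end{lemma}

\begin{proof}
Let $\delta$ be $\delta_1$ or $\delta_2$, and let $S$ be an anchored set on which $\delta$ is defined. Put $\Delta_x(S)=\delta(S)-\delta(S\cup\{x\})$. For $\delta_1$, this is $1$ if $u(x)$ is transcendental over $F_S$ and $0$ otherwise. For $\delta_2$, it is the binary logarithm of the degree of the minimal polynomial of $u(x)$ over $F_S$. In both cases, $\Delta_x(S)$ is nonnegative and does not increase when $S$ grows.

By Lemma \ref{lem:cross}, adding the positions of $B+z$ one at a time brings $\delta$ down to zero. Thus $\delta(S)\le\sum_{y\in B}\Delta_{y+z}(S)$. Averaging over $z\in X$ gives
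\begin{equation}\label{eq:avg}
\delta(S)\le\frac{P_k}{N_k\bar N_k}\sum_{x\in X}\Delta_x(S).
\end{equation}

Perform one round, column by column. Let $C_j\subseteq X$ be the $j$-th column, let $S_j$ be the pattern after the $j$-th draw, with $S_0=S$, and let $S'$ be the final pattern. Using $S_{j-1}\subseteq S'$ and then \eqref{eq:avg} for $S'$, we obtain
\[
\delta(S)-\E\,\delta(S')
=\sum_{j}\frac1{N_k}\sum_{x\in C_j}\E\,\Delta_x(S_{j-1})
\ge\frac1{N_k}\sum_{x\in X}\E\,\Delta_x(S')
\ge\frac{\bar N_k}{P_k}\,\E\,\delta(S').
\]
So each round divides the expectation of $\delta$ by at least $1+\bar N_k/P_k$. By Lemma \ref{lem:degree} and Markov's inequality, $\delta$ is nonzero after $h$ rounds with probability at most $Q(1+\bar N_k/P_k)^{-h}$.

Apply this bound to $\delta_1$ for the first $h$ rounds. Conditionally on any outcome with $\delta_1=0$, apply it to $\delta_2$ for the last $h$ rounds. Since $\delta_2(\Omega)=0$ means $F_\Omega=K$, the lemma follows.
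\end{proof}

\subsection{Number of Samples}

We use the sampling model of \cite{aw}: given the number of samples in each column, the sampled sets in the columns are independent and uniformly distributed.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $n_1=\dots=n_d=n\ge3$. Suppose that $m=\sum_{i=1}^{d-2}r_{i-1}r_i\le n$ and $r_{d-2}\le n/2$. Suppose that every column of the $(d-2)$-th unfolding contains at least $l$ samples, where the integer $l$ satisfies
\begin{equation}\label{eq:l}
l\ge\max\Big\{27\log\frac n\epsilon+18,\ 6r_{d-2}\Big\}.
\end{equation}
Then $\Omega$ is uniquely completable with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
Take $k=d-2$ and write $r=r_k$. We can generate $\Omega$ by performing $l$ rounds from the empty set and then filling each column to its prescribed size with uniformly chosen new positions. By symmetry, this gives the correct distribution. By Lemma \ref{lem:field}(a), it suffices to show that the entries drawn in the $l$ rounds generate $K$ with probability at least $1-\epsilon$. Put
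\[
h=\Big\lceil\log_2\frac{3n^4}{\epsilon}\Big\rceil\le6\log\frac n\epsilon+4\le\frac{2l}9,
\qquad h_0=l-2h\ge\frac{5l}9 .
\]

Consider the first $h_0$ rounds. In a given column, the $k$-th coordinates of the draws are independent and uniform in $[n]$. Since $r\le n/2$ and $r\le l/6$, they take fewer than $r$ values with probability at most
\[
\binom nr\Big(\frac rn\Big)^{h_0}
\le e^r\Big(\frac rn\Big)^{h_0-r}
\le(2e)^r2^{-h_0}
\le\big((2e)^{1/6}\,2^{-5/9}\big)^l
\le e^{-l/10}.
\]
Hence these rounds fail to produce an anchored set with probability at most $n^2e^{-l/10}\le e^{-1.8}n^2(\epsilon/n)^{2.7}\le\epsilon/3$.

For the other $2h$ rounds, note that $P_k=nm\le n^2=\bar N_k$. Since $r_{d-1}\le n$ and $r+2\le n$, we have
\[
P=n\big(m+(r+1)r_{d-1}\big)\le n^2(r+2)\le n^3.
\]
Also $d\le m+2\le2^n$, so $Q\le n^4$. By Lemma \ref{lem:round}, starting from any anchored set, these rounds fail with probability at most $2n^42^{-h}\le2\epsilon/3$. The two failure probabilities sum to at most $\epsilon$.
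\end{proof}

\begin{corollary}[Theorems 3 and 5 of \cite{aw}]\label{cor:aw}
Let $d\ge3$ and $n_1=\dots=n_d=n$, and define $m$ as above. Put $M'=nm-\sum_{i=1}^{d-2}r_i^2$ and $r'=\max_{1\le i\le d-2}r_i/r_{i-1}$, and suppose that $r'\le\min\{n/6,r_{d-2}\}$. Let every column of the $(d-2)$-th unfolding contain at least $l$ samples. Then, with probability at least $1-\epsilon$:

(i) $\Omega$ is finitely completable, provided that $n>\max\{m,200\}$ and
\[
l>\max\{27\log(n/\epsilon)+9\log(2M'/\epsilon)+18,\ 6r_{d-2}\};
\]

(ii) $\Omega$ is uniquely completable, provided that $n>\max\{m+d,400\}$ and
\[
l>\max\{63\log(4n/\epsilon)+9\log(8M'/\epsilon)+18,\ 6r_{d-2}\}.
\]
\end{corollary}

\begin{proof}
If $r_{d-3}=1$, then $r_{d-2}\le r'\le n/6$. Otherwise $2r_{d-2}\le r_{d-3}r_{d-2}\le m<n$. Moreover, $M'=\sum_{i=1}^{d-2}r_i(nr_{i-1}-r_i)\ge1$, so either bound on $l$ implies \eqref{eq:l}. Theorem \ref{thm:main} gives unique completability in both cases.
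\end{proof}

\begin{remark}
The bounds on the sampling probability in Lemmas 14 and 19 of \cite{aw} also follow. Keep the size and rank assumptions of Theorem \ref{thm:main}, let $l_*$ be the right side of \eqref{eq:l}, and put $N=n^{d-2}$. Sample the entries independently with probability $p>l_*/N+N^{-1/4}$. By Hoeffding's inequality, a column receives at most $l_*$ samples with probability at most $e^{-2\sqrt N}$. Conditioning on the column counts, we find that $\Omega$ is uniquely completable with probability at least $(1-\epsilon)(1-e^{-2\sqrt N})^{n^2}$.
\end{remark}

A different choice of $k$ removes all restrictions on the sizes and ranks.

\begin{corollary}\label{cor:iid}
For any sizes and any attainable TT rank, a pattern formed by
\[
1+2\big\lceil(P+1)\log(2Q/\epsilon)\big\rceil
\]
independent uniform draws from $X$ is uniquely completable with probability at least $1-\epsilon$.
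\end{corollary}

\begin{proof}
Take $k=d$. There is a single column, a round is a single draw, and any nonempty set is anchored. Apply Lemmas \ref{lem:round} and \ref{lem:field}(a), using $(1+1/P)^{-h}\le e^{-h/(P+1)}$.
\end{proof}

\section{Numerical Comparisons}\label{sec:num}

We evaluate the bounds on one of the examples in \cite{aw}, namely $d=7$, $n=10^3$, TT rank $(5,10,15,15,10,5)$ and $\epsilon=10^{-3}$. Here $m=580$ and $P=635{,}000$, and the size and rank assumptions of all four results hold.

\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Result & Completability & Total samples (rounded)\\ \hline
Theorem 3 of \cite{aw} & finite & $5.8\times10^8$\\
Theorem 5 of \cite{aw} & unique & $1.2\times10^9$\\
Theorem \ref{thm:main} & unique & $3.9\times10^8$\\
Corollary \ref{cor:iid} & unique & $2.8\times10^7$\\ \hline
\end{tabular}
\end{center}

For fixed order, ranks and $\epsilon$, the first three bounds grow as $n^2\log n$, because they require samples in each of the $n^2$ columns. The last grows as $n\log n$.

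\section{Conclusions}\label{sec:con}

The counting condition of \cite{aw} is necessary for finite completability but not sufficient, and the quantities it counts do not determine the answer. The sampling bounds of \cite{aw} do not need such a characterization. They follow, in a stronger form, from cross interpolation and one averaging inequality, applied first to the transcendence degree and then to the logarithm of the algebraic degree. Lemma \ref{lem:field}(b) and Fact 2 give an exact algebraic test for finite completability. We do not provide a purely combinatorial one.

\begin{thebibliography}{99}

\bibitem{candes}
E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Foundations of Computational Mathematics}, vol.~9, pp. 717--772, 2009.

\bibitem{singer}
A.~Singer and M.~Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~31, pp. 1621--1641, 2010.

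\bibitem{ktt}
F.~J. Kir\'aly, L.~Theran, and R.~Tomioka, ``The algebraic combinatorial approach for low-rank matrix completion,'' \emph{Journal of Machine Learning Research}, vol.~16, pp. 1391--1436, 2015.

\bibitem{pbn}
D.~Pimentel-Alarc\'on, N.~Boston, and R.~Nowak, ``A characterization of deterministic sampling patterns for low-rank matrix completion,'' \emph{IEEE Journal of Selected Topics in Signal Processing}, vol.~10, pp. 623--636, 2016.

\bibitem{tsakiris}
M.~C. Tsakiris, ``Low-rank matrix completion theory via Pl\"ucker coordinates,'' \emph{arXiv:2004.12430}.

\bibitem{aw}
M.~Ashraphijuo and X.~Wang, ``Characterization of deterministic and probabilistic sampling patterns for finite completability of low tensor-train rank tensor,'' \emph{arXiv:1703.07698}, 2017.

\bibitem{kt}
F.~J. Kir\'aly and L.~Theran, ``Coherence and sufficient sampling densities for reconstruction in compressed sensing,'' \emph{arXiv:1302.2767}, 2013.

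\bibitem{ht}
H.~Hamaguchi and S.~Tanigawa, ``Sample complexity of low-rank tensor recovery from uniformly random entries,'' \emph{arXiv:2408.03504}, 2024.

\bibitem{cross}
I.~V. Oseledets and E.~E. Tyrtyshnikov, ``TT-cross approximation for multidimensional arrays,'' \emph{Linear Algebra and its Applications}, vol.~432, pp. 70--88, 2010.

\bibitem{sav}
D.~V. Savostyanov, ``Quasioptimality of maximum-volume cross interpolation of tensors,'' \emph{arXiv:1305.1818}, 2013.

\bibitem{karger}
D.~R. Karger, ``Random sampling and greedy sparsification for matroid optimization problems,'' \emph{Mathematical Programming}, vol.~82, pp. 41--81, 1998.

\bibitem{ccv}
G.~C\u{a}linescu, C.~Chekuri, and J.~Vondr\'ak, ``Disjoint bases in a polymatroid,'' \emph{Random Structures \& Algorithms}, vol.~35, pp. 418--430, 2009.

\bibitem{oseledets}
I.~V. Oseledets, ``Tensor-train decomposition,'' \emph{SIAM Journal on Scientific Computing}, vol.~33, pp. 2295--2317, 2011.

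\bibitem{hrs}
S.~Holtz, T.~Rohwedder, and R.~Schneider, ``On manifolds of tensors of fixed TT-rank,'' \emph{Numerische Mathematik}, vol.~120, pp. 701--731, 2012.

\bibitem{er}
R.~Ehrenborg and G.-C. Rota, ``Apolarity and canonical forms for homogeneous polynomials,'' \emph{European Journal of Combinatorics}, vol.~14, pp. 157--181, 1993.

\end{thebibliography}

\end{document}
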